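\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={(\roman*)},topsep=3pt}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Reduced averaged projections and the feasibility threshold of a signal compression problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduced averaged projections method has been tested on the problem of finding $d$ orthonormal vectors, with entries bounded by $\alpha$, in the row space of a Gaussian $n\times m$ matrix. We determine how small $\alpha$ can be. When $m/n$ tends to a large constant $\lambda$, the problem becomes feasible at $m\alpha^2=2\log\lambda+O(\log\log\lambda)$ for every $1\le d\le n$. Thus, to leading order, a whole orthonormal basis can be made as flat as the flattest single vector. This follows from a bound with optimal leading constant that holds for all subspaces. For $d\le n/\log^3n$, the method reaches the same threshold from a random start, with a dimension-free linear rate. Moreover, if $m>2n$, then for every $\alpha$ the constraints are almost surely strongly regular at all solutions.

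\paragraph{\small MSC\,2020:} 65K10 $\cdot$ 90C26 $\cdot$ 49J53 $\cdot$ 52A23 $\cdot$ 60B20
\end{abstract}

\section{Introduction}

Given a dictionary $W\in\Rr^{n\times m}$ of rank $n$, an integer $d\le n$ and a level $\alpha>0$, the \emph{signal compression problem} of Lewis, Luke and Malick \cite[Section~9]{LLM} is
\begin{equation}\label{eq:FP}
\text{Find}\quad U^*\in L\cap M\cap C\subseteq\Rr^{d\times m},
\end{equation}
where
\[
L:=\{HW: H\in\Rr^{d\times n}\},\qquad M:=\{U:UU^T=I\},\qquad C:=\{U:\|U\|_\infty\le\alpha\}.
\]
Campoy \cite[Section~4.1]{Cam23} used it, with a Gaussian dictionary, to test the \emph{reduced averaged projections method}
\begin{equation}\label{eq:RAP}
U_{k+1}=P_{C_3}\left(\tfrac12P_{C_1}(U_k)+\tfrac12P_{C_2}(U_k)\right),
\end{equation}
which comes from his product space reformulation \cite{Cam22}. Here $(C_1,C_2,C_3)$ is an ordering of $(L,M,C)$, and $C_3$ is called the \emph{coordinator}. He observed linear convergence from a random point, fastest with coordinator $C$ or $L$.

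The convergence theory in \cite{Cam23,LLM} requires a solution, regularity of the intersection at that solution, and a nearby starting point. For \eqref{eq:FP}, regularity is only expected there, on the grounds of randomness and under the proviso that $\alpha$ is not too small. We ask what this proviso means: for which $\alpha$ is the problem feasible, for which is it regular, and for which does \eqref{eq:RAP} find a solution?

The first question concerns the \emph{feasibility threshold}
\[
\alpha_d(W):=\min\{\|U\|_\infty:U\in L\cap M\},
\]
which is nondecreasing in $d$. The case $d=1$ belongs to the classical study of sections of the cube \cite{Glu}. Its one-sided Gaussian analogue is the negative perceptron, for which finer asymptotics than ours and an efficient algorithm are given in \cite{MZZ}. The case $d=n$ is related to Olevskii's problem on Gram matrices of bounded functions, solved in \cite{LTY}. The closest result we know is in the recent preprint \cite{Gram}. In our notation it gives $\alpha_n(W)^2\le c\,\ell\log(2/\ell)/n$, where $\ell$ is the largest leverage score of $W$ and $c$ is an absolute constant. A bound of this kind does not locate the threshold, and it leaves open whether a whole basis costs a constant factor more than one vector.

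We show that it does not. Theorem~\ref{th:flat} gives the optimal leading constant $2$ for every dictionary, and Theorem~\ref{th:threshold} locates the Gaussian threshold for all $d$ at once. The second question is answered in Theorem~\ref{th:reg}: if $m>2n$, almost sure regularity needs no condition on $\alpha$. Genericity results based on translating the sets, such as those in \cite{DIL}, do not give this, since here $M$ and $C$ stay fixed. For the third question, Theorem~\ref{th:alg} shows that \eqref{eq:RAP}, with any coordinator, succeeds from a random point of $L\cap M$ down to the threshold, up to lower order terms.

The paper is organized as follows. Section~\ref{sec:prelim} gathers the tools we need. Sections~\ref{sec:feas} and~\ref{sec:reg} deal with feasibility and regularity, respectively. The algorithm is analyzed in Section~\ref{sec:alg}, and Section~\ref{sec:conc} contains some final comments.

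\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. The distance to a set $A$ is $d_A$, and its projector is $P_A$. The \emph{leverage scores} of a subspace $E\subseteq\Rr^m$ are $\ell_j(E):=\|P_E(e_j)\|^2$. They add up to $\dim E$, and $\ell(E)$ denotes the largest one.

In the \emph{Gaussian model with ratio $\lambda$}, the entries of $W$ are independent standard normal variables, $n\to\infty$ and $m/n\to\lambda$, with $\lambda$ fixed. An event holds \emph{with high probability} if its probability tends to one.

\subsection{The three sets}

The limiting normal cones at a point $U$ of the respective set are
\begin{gather*}
N_L(U)=\{Z:ZW^T=0\},\qquad N_M(U)=\{SU:S=S^T\},\\
N_C(U)=\{Y:Y_{ij}U_{ij}=\alpha|Y_{ij}|\text{ for all }i,j\}.
\end{gather*}
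The family $\{L,M,C\}$ is \emph{strongly regular} at a common point if three normals at that point, one to each set, add up to zero only when all of them vanish.

\begin{lemma}\label{lem:polar}
Let $B:=\{A\in\Rr^{d\times m}:\|A\|_\op\le1\}$ and $0<\sigma\le1$. If all singular values of $A$ are at least $\sigma$, then $P_M(A)=P_B(A/\sigma)$ and
\begin{equation}\label{eq:three}
\|U-A\|^2-\|P_M(A)-A\|^2\ge\sigma\|U-P_M(A)\|^2,\quad\forall U\in M.
\end{equation}
In particular, $P_M$ is $\sigma^{-1}$-Lipschitz on the set of such matrices.
\end{lemma}
\begin{proof}
Write $A=SQ$ with $S=(AA^T)^{1/2}$ and $Q\in M$. For $U\in M$ we have $\|U-A\|^2-\|Q-A\|^2=\langle S(U-Q),U-Q\rangle$, which gives $P_M(A)=Q$ and \eqref{eq:three}. Since $P_B$ truncates singular values at one, $P_B(A/\sigma)=Q$.
\end{proof}

For the convex sets $L$ and $C$, the Lipschitz bound and \eqref{eq:three} hold everywhere with $\sigma=1$.

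\subsection{Probabilistic and semialgebraic tools}

\begin{fact}\label{f:lc}
Marginals of integrable log-concave functions are log-concave. If $X$ has a log-concave density with respect to the standard Gaussian measure of a Euclidean space, then $\Var f(X)\le\Ex\|\nabla f(X)\|^2$ for every polynomial $f$.
\end{fact}
\begin{proof}
See \cite{Pre} and \cite[Theorem~4.1]{BL}.
\end{proof}

\begin{fact}\label{f:rm}
There are absolute constants $c,c'>0$ such that the following hold for all $x>0$.
\begin{enumerate}
\item If $u$ is uniform on the unit sphere of $\Rr^n$, then $\Pb(|u_1|>x)\le2e^{-nx^2/2}$. A nonnegative $1$-Lipschitz function of $u$ differs from its root mean square by more than $x$ with probability at most $c'e^{-cnx^2}$.
\item Let $d<n$. If a subset of $\{U\in\Rr^{d\times n}:UU^T=I\}$ has uniform measure at least $1/2$, then the points at distance greater than $x$ from it have measure at most $c'e^{-cnx^2}$.
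\item If $G$ is a standard Gaussian $a\times b$ matrix, then with probability at least $1-2e^{-x^2/2}$ we have $\bigl|\|Gy\|-\sqrt a\bigr|\le\sqrt b+x$ for all unit vectors $y\in\Rr^b$.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[Lemma~2.2]{Ball} and \cite{MS} for (i) and (ii), and \cite[Theorem~II.13]{DS} for (iii).
\end{proof}

\begin{fact}\label{f:sa}
Let $\mathcal Z\subseteq\Rr^a\times\Rr^b$ be semialgebraic. Suppose that its projection onto $\Rr^a$ has positive measure, or that $a=1$ and this projection is infinite. Then $\mathcal Z$ contains the graph of a $\mathcal C^1$ mapping defined on a nonempty open subset of $\Rr^a$.
\end{fact}
\begin{proof}
Combine definable choice and $\mathcal C^1$ cell decomposition \cite[Chapters~6 and~7]{vdD}.
\end{proof}

\section{The feasibility threshold}\label{sec:feas}

We shall extract flat vectors from a subspace so that all leverage scores of what remains decrease almost in proportion to its dimension. For $\ell,\delta\in{]0,1]}$, set
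\[
K(\ell,\delta):=\sqrt\ell\left(\delta+\sqrt{2\log\frac{10}{\delta^3\ell}}\right).
\]
Our first lemma provides a bounded substitute for a Gaussian vector. Its proof uses the Cram\'er--Rao argument with a squared cosine, the classical minimizer of Fisher information on an interval (cf.\ \cite{Hub}).

\begin{lemma}\label{lem:tilt}
Let $E\ne\{0\}$ be a subspace of $\Rr^m$ with $\ell(E)\le\ell\le1$, and let $\delta\in{]0,1]}$. There is a centered random vector $X$ in $E$ such that
\begin{enumerate}
\item $\|X\|_\infty\le K(\ell,\delta)$;
\item $1-\delta\le\Ex\langle X,v\rangle^2\le1$ for all unit vectors $v\in E$;
\item $\Var\langle X,AX\rangle\le4\|A\|^2$ for all symmetric operators $A$ on $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $K:=K(\ell,\delta)$, $b:=\delta\sqrt\ell$ and $a:=K-b$. Let $\phi(t)$ equal $1$ for $|t|\le a$, $\cos^2(\pi(|t|-a)/(2b))$ for $a<|t|<K$, and $0$ otherwise. This function is even and log-concave, and its derivative is Lipschitz. Let $X$ have density on $E$ given by
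\[
f(x)\propto e^{-\|x\|^2/2}\prod_{j=1}^m\phi(x_j).
\]
Then (i) holds, and Fact~\ref{f:lc} gives the upper bound in (ii). It also gives $\Var\langle X,AX\rangle\le4\Ex\|AX\|^2\le4\|A\|^2$.

Let $\psi:=-\log\phi$. The product $\phi\psi''$ equals $\pi^2/(2b^2)$ for $a<|t|<K$ and vanishes for $|t|<a$. Suppose that $\ell_j(E)>0$. By Fact~\ref{f:lc}, the density of $X_j$ is $\phi(t)e^{-t^2/(2\ell_j(E))}$ times an even log-concave function. Hence it has the form $\phi(t)e^{-t^2/(2\ell)}g(|t|)$ with $g$ nonincreasing. A normal variable of variance $\ell$ exceeds $a$ in modulus with probability at most $e^{-a^2/(2\ell)}=\delta^3\ell/10$. Therefore
\[
\Ex\psi''(X_j)\le\frac{\pi^2}{2b^2}\,\frac{\int_a^\infty e^{-t^2/(2\ell)}dt}{\int_0^ae^{-t^2/(2\ell)}dt}\le\frac{\pi^2}{2\delta^2\ell}\cdot\frac{\delta^3\ell}{9}\le\delta.
\]
The same bound is trivial if $\ell_j(E)=0$.

Write $f=e^{-F}$ where $f>0$, and fix a unit vector $v\in E$. Since $f$ has compact support and Lipschitz gradient, $\int\langle x,v\rangle\partial_vf=-1$ and $\int\partial_v^2f=0$. These identities give $\Ex[\langle X,v\rangle\partial_vF(X)]=1$ and
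\[
\Ex(\partial_vF(X))^2=\Ex\,\partial_v^2F(X)=1+\sum_jv_j^2\,\Ex\psi''(X_j)\le1+\delta.
\]
By the Cauchy--Schwarz inequality, $\Ex\langle X,v\rangle^2\ge(1+\delta)^{-1}\ge1-\delta$.
\end{proof}

We track the leverage scores through $\Phi_p(E):=(\sum_j\ell_j(E)^p)^{1/p}$. The next lemma extracts a few orthonormal vectors of which prescribed linear combinations are flat.

\begin{lemma}\label{lem:step}
Let $Q\in\Rr^{q\times h}$ satisfy $Q^TQ=I$, and let $0<\eta\le1/10$ and $0<\delta\le\eta^2/q$. Let $E\subseteq\Rr^m$ have dimension $n\ge\delta^{-2}$, with $\ell(E)\le\ell\le1$, and let $1\le p\le\delta n$. Then there is $U\in\Rr^{h\times m}$ with orthonormal rows in $E$ such that
\[
\|QU\|_\infty\le(1+\eta\sqrt q)\frac{K(\ell,\delta)}{\sqrt n}\qquad\text{and}\qquad\Phi_p(E')\le e^{-(1-8\eta)h/n}\,\Phi_p(E),
\]
where $E'$ is the orthogonal complement in $E$ of the rows of $U$.
\end{lemma}
\begin{proof}
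Let $E^h$ be the space of $h\times m$ matrices with rows in $E$. The map $G\mapsto QG$ is an isometry of $E^h$ onto a subspace of $\Rr^{q\times m}$ with leverage scores $(QQ^T)_{ii}\ell_j(E)\le\ell$. Lemma~\ref{lem:tilt} thus gives a random $G\in E^h$ that satisfies (ii) and (iii) of that lemma and $\|QG\|_\infty\le K:=K(\ell,\delta)$.

Let $\Gamma:=GG^T/n$. Each entry of $GG^T$ is a quadratic form on $E^h$ whose operator has nuclear norm $n$ and squared Frobenius norm at most $n$. So each entry of $\Gamma-I$ has mean of modulus at most $\delta$ and variance at most $4/n$. Hence $\Ex\|\Gamma-I\|^2\le5q^2\delta^2\le5\eta^4$, and the event $\Omega:=\{\|\Gamma-I\|_\op\le\eta\}$ has probability at least $1-5\eta^2$.

On $\Omega$, the matrix $U:=(n\Gamma)^{-1/2}G$ has orthonormal rows in $E$. Its columns satisfy
\[
\sqrt n\,QUe_j=QGe_j+Q(\Gamma^{-1/2}-I)Ge_j.
\]
As $\|\Gamma^{-1/2}-I\|_\op\le\eta$ and $\|Ge_j\|=\|QGe_j\|\le\sqrt qK$, the first inequality holds throughout $\Omega$.

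For $\ell_j(E)>0$, put $\xi_j:=\|Ge_j\|^2/(h\ell_j(E))$. Then $h\xi_j$ is the squared norm of an orthogonal projection of $G$ of rank $h$, so $1-\delta\le\Ex\xi_j\le1$ and $\Ex\xi_j^2\le5$. It follows that
\[
\Ex[\xi_j\mid\Omega]\ge1-\delta-\sqrt{5\cdot5\eta^2}\ge1-6\eta,\qquad\Ex[\xi_j^2\mid\Omega]\le6.
\]
Let $s:=ph/((1+\eta)n)\le\eta^2$. On $\Omega$ we have
\[
0\le\ell_j(E')=\ell_j(E)-\|Ue_j\|^2\le\ell_j(E)(1-s\xi_j/p),
\]
and thus $\ell_j(E')^p\le\ell_j(E)^pe^{-s\xi_j}$. Moreover,
\[
\Ex[e^{-s\xi_j}\mid\Omega]\le1-s(1-6\eta)+3s^2\le e^{-s(1-7\eta)}\le e^{-(1-8\eta)ph/n}.
\]
Summing over $j$ shows that some outcome in $\Omega$ also satisfies the second inequality.
\end{proof}

The last vectors extracted in this way need not be flat. Following an idea of Olevskii \cite{Ole}, also used in \cite{Gram}, we spread each remaining vector over a block of others. To avoid losing a constant factor, we make the blocks flat directly in the shape in which they will be used, namely as regular simplices.

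\begin{theorem}[Arbitrary dictionaries]\label{th:flat}
There is an absolute constant $c_0$ such that every $n$-dimensional subspace $E\subseteq\Rr^m$ with $\ell(E)\le\ell\le1$ has an orthonormal basis $u_1,\dots,u_n$ with
\[
\max_i\|u_i\|_\infty^2\le\frac\ell n\left(2\log\frac1\ell+70\log\log\frac e\ell+c_0\right).
\]
\end{theorem}
\begin{proof}
Let $T:=T_0+\log(1/\ell)$, where $T_0$ is a sufficiently large absolute constant. The constants implicit in $O(\cdot)$ below do not depend on $T_0$. Since $T\le T_0\log(e/\ell)$, it suffices to prove the bound
\begin{equation}\label{eq:claim}
\max_i\|u_i\|_\infty^2\le\frac\ell n(2T+70\log T).
\end{equation}
We do so by induction on $n$, for all $E$ and $\ell$ simultaneously.

Suppose first that $n\le T^{17}$. Take a uniformly random orthonormal basis and let $y:=\log(3n^2/\ell)\ge1$. By Fact~\ref{f:rm}(i), the square of the $j$th entry of $u_i$ exceeds $2y\ell/n$ with probability at most $2e^{-y\ell/\ell_j(E)}\le2e^{-y}\ell_j(E)/\ell$. These bounds add up to $2/3$, and $2y\le2T+68\log T$. Hence \eqref{eq:claim} holds for some basis.

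Suppose now that $n>T^{17}$, and set
\[
q:=\lceil T^2\rceil,\quad\eta:=T^{-2},\quad\delta:=T^{-7},\quad N:=\lfloor n/q\rfloor,\quad p:=\delta N.
\]
Then $\delta\le\eta^2/q$ and $N\ge n/(2q)\ge\delta^{-2}$. Choose $Q_*\in\Rr^{q\times(q-1)}$ so that $[Q_*\ \ q^{-1/2}\mathbf 1]$ is orthogonal, where $\mathbf 1$ is the all-ones vector. We apply Lemma~\ref{lem:step} successively, first $n-qN$ times with $Q=e_1\in\Rr^{q\times1}$ and then $N$ times with $Q=Q_*$. This produces subspaces $E=E_0\supset E_1\supset\cdots\supset E_r$ of dimensions $n_t$, with $n_r=N$. At stage $t$ we use the leverage bound
\[
\ell^{(t)}:=\min\left\{\ell,\ \Bigl(1+\frac1T\Bigr)\frac{\ell n_t}{n}\right\}\ge\frac{\ell}{2q}.
\]
Let us check that $\ell(E_t)\le\ell^{(t)}$ once $E_t$ has been constructed. Clearly $\ell(E_t)\le\ell$. We also have $\Phi_p(E)\le\ell(n/\ell)^{1/p}$ and $(n_i-n_{i+1})/n_i\ge\log\frac{n_i+q}{n_{i+1}+q}$. Therefore
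\[
\ell(E_t)\le\Phi_p(E_t)\le\ell\Bigl(\frac n\ell\Bigr)^{1/p}\Bigl(\frac{n_t+q}{n+q}\Bigr)^{1-8\eta}\le\frac{\ell n_t}{n}\Bigl(\frac n\ell\Bigr)^{1/p}(2q)^{8\eta}\Bigl(1+\frac qN\Bigr).
\]
As $p\ge n/(4T^9)$ and $n>T^{17}$, the product of the last three factors is $1+O(T^{-2}\log T)\le1+1/T$, as required.

Since $\log(10/(\delta^3\ell^{(t)}))\le T+23\log T$, each extracted matrix satisfies
\begin{equation}\label{eq:block}
\|QU\|_\infty\le\sqrt{\ell/n}\left(\sqrt{2T+46\log T}+O(T^{-1/2})\right).
\end{equation}
Apply the induction hypothesis to $E_r$ and $\ell^{(r)}$, for which the parameter $T$ increases by at most $\log(2q)\le T$. We get an orthonormal basis $b_1,\dots,b_N$ of $E_r$ with $\|b_i\|_\infty^2=O(T\ell/n)$. Let $U^{(1)},\dots,U^{(N)}$ be the matrices extracted with $Q_*$. The rows of the matrices
\[
Q_*U^{(i)}+q^{-1/2}\mathbf 1b_i^T,\qquad i=1,\dots,N,
\]
together with the $n-qN$ vectors extracted first, form an orthonormal basis of $E$. The second summand has entries $O(T^{-1/2})\sqrt{\ell/n}$. By \eqref{eq:block}, all squared entries of this basis are at most $(\ell/n)(2T+46\log T+O(1))$, which proves \eqref{eq:claim}.
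\end{proof}

We can now locate the threshold. The result also shows that the constant $2$ in Theorem~\ref{th:flat} cannot be lowered, even if a single unit vector is sought.

\begin{theorem}[Gaussian dictionaries]\label{th:threshold}
In the Gaussian model with a sufficiently large ratio $\lambda$, with high probability,
\[
2\log\lambda-5\log\log\lambda\le m\,\alpha_d(W)^2\le2\log\lambda+71\log\log\lambda,\quad\forall d\in\{1,\dots,n\}.
\]
\end{theorem}
\begin{proof}
Let $E$ be the row space of $W$. By rotation invariance, $\sqrt{\ell_j(E)}$ is distributed as the norm of the first $n$ coordinates of a uniform unit vector of $\Rr^m$. By Fact~\ref{f:rm}(i) and a union bound, $\ell(E)\to1/\lambda$ in probability. Theorem~\ref{th:flat} gives the upper bound.

For the lower bound we may take $d=1$. Let $t:=(2\log\lambda-4\log\log\lambda)^{1/2}$, and let $\pi_t$ be the probability that a standard normal variable exceeds $t$ in modulus. For large $\lambda$,
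\[
\pi_t\ge\frac{e^{-t^2/2}}{2t}\ge\frac{(\log\lambda)^{3/2}}{3\lambda}.
\]
If the polytope $\{z:\|W^Tz\|_\infty\le t\}$ contains a unit vector, then it has a vertex of norm at least one. Each candidate vertex is determined by $n$ columns of $W$ and $n$ signs, and it is independent of the other columns. So this event has probability at most
\[
2^n\binom mn(1-\pi_t)^{m-n}\le\exp\bigl(n\log(2em/n)-(m-n)\pi_t\bigr),
\]
which tends to zero for large $\lambda$. Outside this event, $\|W^Tz\|_\infty\ge t\|z\|$ for all $z$, whence $\alpha_1(W)\ge t/\|W\|_\op$. Finally, $\|W\|_\op\le(1+2\lambda^{-1/2})\sqrt m$ with high probability, by Fact~\ref{f:rm}(iii).
\end{proof}

\section{Regularity of the intersection}\label{sec:reg}

The pair $\{M,C\}$ need not be strongly regular. For instance, if $d=1$ and $\alpha=0.1$, regularity fails at any vector with $100$ entries $\pm0.1$ and the others zero. Item (i) below is a Sard-type statement. Item (ii) shows that a random dictionary avoids all degenerate points, whatever the level.

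\begin{theorem}\label{th:reg}
The family $\{L,M,C\}$ is strongly regular at every point of $L\cap M\cap C$ in each of the following cases:
\begin{enumerate}
\item for any given $W$ of rank $n$ and all but finitely many $\alpha>0$;
\item for any given $\alpha>0$ and Lebesgue almost every $W$, provided that $m>2n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $Z+SU+Y=0$ is a nontrivial relation among normals at a solution $U$. Then $Y\ne0$, because $SU\in L$ and $Z\in L^\perp$. So every irregular pair $(\alpha,W)$ extends to a point $(\alpha,W,H,S,Y)$ of the semialgebraic set $\mathcal Z$ defined by $\alpha>0$, $\operatorname{rank}W=n$ and
\[
U:=HW\in M\cap C,\quad S=S^T,\quad0\ne Y\in N_C(U),\quad(SU+Y)W^T=0.
\]
Consider a $\mathcal C^1$ curve in $\mathcal Z$ defined near $t=0$, and denote derivatives at $0$ by dots. The matrix $\dot UU^T$ is skew-symmetric, so
\begin{equation}\label{eq:skew}
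\langle S'U,\dot U\rangle=0\quad\text{for every symmetric }S'.
\end{equation}
Moreover, $\langle Y(0),U(t)\rangle\le\alpha(t)\|Y(0)\|_1$, with equality at $t=0$. Hence
\begin{equation}\label{eq:envelope}
\dot\alpha\|Y\|_1=\langle Y,\dot U\rangle=\langle SU+Y,\dot HW+H\dot W\rangle=\langle H^T(SU+Y),\dot W\rangle.
\end{equation}

(i): If infinitely many $\alpha$ were irregular, Fact~\ref{f:sa} would give a curve with $\dot\alpha=1$ and $\dot W=0$, contradicting \eqref{eq:envelope}.

(ii): Fix $\alpha$ and suppose that the irregular dictionaries have positive measure. Fact~\ref{f:sa} gives a $\mathcal C^1$ selection $W\mapsto(H,S,Y)$ on an open set. After passing to a neighborhood of a point where the support of $Y$ is largest, we may assume that this support is constant. In \eqref{eq:envelope} we now have $\dot\alpha=0$ with $\dot W$ arbitrary. As $H$ has rank $d$, it follows that $Y=-SU$ on the whole neighborhood. In particular, $S\ne0$.

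Fix $W$ in this neighborhood. In any direction $\dot W$, the derivative $\dot U$ vanishes on the support of $Y$, where $|U_{ij}|=\alpha$, while $\dot Y$ vanishes off it. By \eqref{eq:skew},
\[
0=-\langle\dot Y,\dot U\rangle=\langle\dot SU+S\dot U,\dot U\rangle=\langle S\dot U,\dot U\rangle.
\]
Let $s\ge1$ be the rank of $S$ and let $J$ be the orthogonal projection onto its range. The quadratic form $A\mapsto\langle SA,A\rangle$ is nondegenerate on the $sm$-dimensional space $J\Rr^{d\times m}$. It vanishes on the subspace $\mathcal T:=\{J\dot U:\dot W\in\Rr^{n\times m}\}$, so $\dim\mathcal T\le sm/2$. On the other hand, if $\Pi$ is the projection onto the row space of $W$, then
\[
J\dot U(I-\Pi)=JH\dot W(I-\Pi).
\]
These matrices fill a space of dimension $s(m-n)$. Thus $s(m-n)\le sm/2$, contrary to $m>2n$.
\end{proof}

\begin{remark}\label{rem:exp}
The experiment in \cite{Cam23} has $(n,m,d,\alpha)=(128,512,8,0.1)$. For a subspace $E$, any vertex of $E\cap[-1,1]^m$ has at least $\dim E$ entries $\pm1$. Normalizing such a vertex and repeating in its orthogonal complement gives $\alpha_d(W)\le(n-d+1)^{-1/2}=1/11$. So that instance is feasible and, by Theorem~\ref{th:reg}(ii), almost surely strongly regular at all solutions. Since strong regularity implies linear regularity, this proves the hypothesis that was left as an expectation there.
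\end{remark}

Convergence from a random start needs a quantitative version of regularity, valid on a large region. We obtain it from restricted isometry estimates, derived as in \cite{CT}; the use of such estimates to control repeated truncation goes back to \cite{LV}. From now on we work in the Gaussian model, $\Pi$ is the projection matrix onto the row space of $W$, and
\[
R:=\log\lambda,\qquad\tau:=6R^{-1/2},\qquad\rho:=R^{-2},\qquad\beta:=\lambda^{-1/2}R^{-3}.
\]
We assume that
\begin{equation}\label{eq:hyp}
d\le n/\log^3n,\qquad m\alpha^2\ge2\log\lambda+14\log\log\lambda,
\end{equation}
and that, given $W$, the point $U_0$ is uniformly distributed on $L\cap M$. Such a point is obtained by applying $P_M\circ P_L$ to an independent standard Gaussian matrix. Define
\[
\mathcal R:=\{U:\|U-U_0\|_\op\le\rho,\ \|U(I-\Pi)\|_\op\le\rho\lambda^{-1/2}\}.
\]

\begin{lemma}\label{lem:unif}
If $\lambda$ is sufficiently large, the following hold with high probability.
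\begin{enumerate}
\item $d_C(U_0)\le\beta\sqrt d$.
\item Let $U\in M\cap\mathcal R$, $U'\in C\cap\mathcal R$ and $V=Z+SU+Y$, with $Z\in L^\perp$, $S=S^T$ and $Y\in N_C(U')$. Then
\[
\|SU\|\le3\|V\|\qquad\text{and}\qquad\max\{\|Y\|,\|Z\|\}\le(1+4\tau)\sqrt\lambda\,\|V\|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Unconditionally, $U_0$ is uniform on $M$. Define $\bar\alpha>0$ by $m\bar\alpha^2=2R+13\log R$. By Fact~\ref{f:rm}(i), the mean squared distance from a row of $U_0$ to $[-\bar\alpha,\bar\alpha]^m$ is at most
\[
4m\int_0^\infty xe^{-m(\bar\alpha+x)^2/2}dx\le4e^{-m\bar\alpha^2/2}\le\beta^2/4.
\]
By concentration, with high probability every row is within $\beta$ of that cube. This implies (i).

(ii): Let $s:=\lceil n/R^2\rceil$, so that $\binom ms\le e^{2n/R}$ for large $n$. We have $\|\Pi y\|=\|(WW^T)^{-1/2}Wy\|$, and $U_0$ is distributed as $(GG^T)^{-1/2}G$ for a Gaussian $d\times m$ matrix $G$. With high probability, the singular values of $W$ and $G$ lie between $(1\pm2\lambda^{-1/2})\sqrt m$. Apply Fact~\ref{f:rm}(iii), with $x=3\sqrt{n/R}$, to all submatrices of $W$ and $G$ with $s$ columns. We obtain that, with high probability, every $y\in\Rr^m$ with at most $s$ nonzero entries satisfies
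\begin{equation}\label{eq:rip}
(1-\tau)\|y\|\le\sqrt\lambda\,\|\Pi y\|\le2\|y\|,\qquad\sqrt\lambda\,\|U_0y\|\le\tau\|y\|.
\end{equation}

We claim that every row $u$ of $U'$ has fewer than $s$ entries of modulus $\alpha$. Let $u_0$ be the corresponding row of $U_0$, and write $u-u_0=\Pi(u-u_0)+(I-\Pi)u$. By \eqref{eq:rip} and duality, the restriction of the first summand to any $s$ coordinates has norm at most $2\rho\lambda^{-1/2}$. The second summand has norm at most $\rho\lambda^{-1/2}$. If the claim failed, we would thus have
\[
\sqrt s\,(\alpha-\bar\alpha)\le\beta+3\rho\lambda^{-1/2}\le4R^{-2}\lambda^{-1/2}.
\]
But $\sqrt m(\alpha-\bar\alpha)\ge R^{-1/2}$ by \eqref{eq:hyp}, so the left side is at least $\frac12R^{-3/2}\lambda^{-1/2}$. This is a contradiction for large $\lambda$.

Consequently, \eqref{eq:rip} applies to each row of $Y$. With the projection $\Pi':=\Pi-U_0^TU_0$, we have
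\[
VU_0^T=S\bigl(I+(U-U_0)U_0^T\bigr)+YU_0^T,\qquad V\Pi'=S(U-U_0)\Pi'+Y\Pi'.
\]
These identities yield, respectively,
\[
(1-\rho)\|S\|\le\|V\|+\tau\lambda^{-1/2}\|Y\|,\qquad(1-2\tau)\lambda^{-1/2}\|Y\|\le\|V\|+\rho\|S\|.
\]
For large $\lambda$ it follows that $\|Y\|\le(1+3\tau)\sqrt\lambda\|V\|$ and $\|SU\|=\|S\|\le3\|V\|$. Finally, $\|Z\|\le\|Y\|+4\|V\|$.
\end{proof}

\section{Application to the reduced averaged projections method}\label{sec:alg}

A descent argument bounds the displacement of the iterates in the Frobenius norm, with a factor $\sqrt d$. For large $d$, this does not keep them in $\mathcal R$. We remove that factor by using the invariance of $L$, $M$ and $C$ under left multiplication by the group $\mathcal G$ of $d\times d$ signed permutation matrices.

\begin{lemma}\label{lem:equiv}
Fix $W$, let $d<n$, and let $\Pb$ be the uniform measure on $L\cap M$. Let $\Omega\subseteq L\cap M$ be $\mathcal G$-invariant with $\Pb(\Omega)\ge3/4$. Let $\Psi:\Omega\to\Rr^{d\times m'}$ be $\Lambda$-Lipschitz, with $\|\Psi\|\le b\sqrt d$ and $\Psi(gU)=g\Psi(U)$ for all $g\in\mathcal G$. Then
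\[
\Pb\bigl(\{U\in\Omega:\|\Psi(U)\|_\op>4b+2x\}\bigr)\le c'\,5^de^{-cnx^2/\Lambda^2},\quad\forall x>0.
\]
\end{lemma}
\begin{proof}
The matrix $\int_\Omega\Psi\Psi^Td\Pb$ commutes with $\mathcal G$, so it is a multiple of the identity. Its trace is at most $b^2d$. Fix a unit vector $a\in\Rr^d$. By Markov's inequality, the part of $\Omega$ where $\|\Psi^Ta\|\le2b$ has measure at least $1/2$. By Fact~\ref{f:rm}(ii), the part where $\|\Psi^Ta\|>2b+x$ has measure at most $c'e^{-cnx^2/\Lambda^2}$. Take a union bound over a $\frac12$-net of the unit sphere with at most $5^d$ points.
\end{proof}

\begin{theorem}[Linear convergence from a random start]\label{th:alg}
For every $\varepsilon\in{]0,1[}$ there is $\lambda_0$ with the following property. Consider the Gaussian model with ratio $\lambda\ge\lambda_0$, assume \eqref{eq:hyp}, and let $U_0$ be uniform on $L\cap M$. Then, with high probability, all projections in \eqref{eq:RAP} are unique and the iterates converge to a point $U^*\in L\cap M\cap C$, with
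\[
\|U_k-U^*\|\le\sqrt d\,\exp\left(-\frac{(1-\varepsilon)k}{2\nu\lambda}\right),\quad\forall k\ge0.
\]
Here $\nu=1$ if the coordinator is $L$ or $C$, and $\nu=2$ if it is $M$.
\end{theorem}
\begin{proof}
Throughout, $\lambda$ is large and $n$ is large in terms of $\lambda$. Given $W$, let $\Omega_0$ be the set of starting points for which both conclusions of Lemma~\ref{lem:unif} hold. It is $\mathcal G$-invariant, and its measure tends to one in probability. Fix $W$ with $\Pb(\Omega_0)\ge7/8$. We prove the conclusion on $\Omega_0$, outside a set whose measure tends to zero uniformly in $W$.

\emph{Step 1: an auxiliary iteration.} Replace $P_M$ in \eqref{eq:RAP} by the $2$-Lipschitz map $A\mapsto P_B(2A)$. Comparing singular values gives $\|P_B(2A)-A\|\le d_M(A)$. Let $Z_{1,k}$ and $Z_{2,k}$ be the two inner projections at step $k$, let $A_k$ be their average, and set
\begin{gather*}
\gamma_k^2:=d_L^2(U_k)+d_M^2(U_k)+d_C^2(U_k),\qquad\Delta_k:=\|U_{k+1}-U_k\|,\\
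D_k:=[\,Z_{1,k}-U_k\quad Z_{2,k}-U_k\quad U_{k+1}-U_k\,]\in\Rr^{d\times3m}.
\end{gather*}
We have $\|A_k-U_k\|\le\gamma_k$ and $\|U_{k+1}-A_k\|\le2\gamma_k$. Hence
\begin{equation}\label{eq:crude}
\Delta_k\le3\gamma_k,\qquad\|D_k\|\le4\gamma_k,\qquad\gamma_1\le7\gamma_0\le7\beta\sqrt d.
\end{equation}
Put $\theta:=1-1/(18\lambda)$ and $\epsilon_k:=128\beta\theta^k+2/\log n$, so that $2\epsilon_k\le\rho\lambda^{-1/2}$. Call step $k$ \emph{good} if
\[
\|U_k-U_0\|_\op\le\rho/2\qquad\text{and}\qquad\|D_k\|_\op\le\epsilon_k.
\]
At a good step, the points $U_k$, $Z_{1,k}$, $Z_{2,k}$, $A_k$ and $U_{k+1}$ are within $\epsilon_k$ of $U_k$ in operator norm, and one of them lies in $L$. So they all lie in $\mathcal R$, and their singular values are at least $1-\rho\ge1/2$. By Lemma~\ref{lem:polar}, the step coincides with \eqref{eq:RAP}. In particular, one of the five points lies in $M$, so their singular values are in fact at least $1-2\epsilon_k$.

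Let $\Omega_k\subseteq\Omega_0$ consist of the starting points for which steps $0,\dots,k-1$ are good. This set is $\mathcal G$-invariant.

\emph{Step 2: descent.} We follow the usual scheme of sufficient decrease and error bound (see \cite{ABS}). Let $U_0\in\Omega_k$ and $1\le j<k$. Since $U_j,U_{j+1}\in C_3$, inequality \eqref{eq:three} and its convex counterpart give
\begin{equation}\label{eq:descent}
\gamma_j^2-\gamma_{j+1}^2\ge2\bigl(\|U_j-A_j\|^2-\|U_{j+1}-A_j\|^2\bigr)\ge\Delta_j^2.
\end{equation}
The matrices $U_j-Z_{1,j}$, $U_j-Z_{2,j}$ and $2(A_j-U_{j+1})$ are normal to $C_1$, $C_2$ and $C_3$ at points of $\mathcal R$. Their sum is $2(U_j-U_{j+1})$, and the squared norms of the first two add up to $\gamma_j^2$. Exactly $\nu$ of the sets $C_1,C_2$ differ from $M$. Thus Lemma~\ref{lem:unif}(ii) yields
\begin{equation}\label{eq:error}
\gamma_j^2\le4\nu(1+5\tau)^2\lambda\Delta_j^2\le9\lambda\Delta_j^2.
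\end{equation}
From \eqref{eq:descent} and \eqref{eq:error} we get
\begin{equation}\label{eq:length}
\gamma_{j+1}\le\theta\gamma_j,\qquad\Delta_j\le6\sqrt\lambda\,(\gamma_j-\gamma_{j+1}).
\end{equation}
Together with \eqref{eq:crude}, this shows that on $\Omega_k$,
\begin{equation}\label{eq:frob}
\gamma_k\le8\beta\theta^k\sqrt d,\qquad\|D_k\|\le32\beta\theta^k\sqrt d,\qquad\|U_k-U_0\|\le45R^{-3}\sqrt d.
\end{equation}

\emph{Step 3: all steps are good.} Let $k_*:=\lceil18\lambda\log n\rceil$ and $k\le k_*$. By Step~1 and Lemma~\ref{lem:polar}, the map $U_0\mapsto U_k$ is Lipschitz on $\Omega_k$ with constant $\prod_{j<k}(1-2\epsilon_j)^{-1}$. The sum $\sum_{j\le k_*}\epsilon_j$ is bounded in terms of $\lambda$ alone. Moreover, $D_k$ is a Lipschitz function of $U_k$ with an absolute constant. So $D_k$ and $U_k-U_0$ are $\Lambda$-Lipschitz functions of $U_0\in\Omega_k$, where $\Lambda$ depends only on $\lambda$. Both commute with the action of $\mathcal G$.

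Suppose that $\Pb(\Omega_k)\ge3/4$. Apply Lemma~\ref{lem:equiv} to both maps, using \eqref{eq:frob} and $x=1/\log n$. Outside a subset of $\Omega_k$ of measure at most
\[
2c'\,5^d\exp\left(-\frac{cn}{\Lambda^2\log^2n}\right)\le\frac1n,
\]
we obtain $\|D_k\|_\op\le\epsilon_k$ and $\|U_k-U_0\|_\op\le180R^{-3}+2/\log n\le\rho/4$. By induction, these two bounds hold for all $k\le k_*$ outside a subset of $\Omega_0$ of measure at most $(k_*+1)/n$, which tends to zero.

Fix one of the remaining starting points. Let $k>k_*$ and suppose that all earlier steps are good. Since $\theta^{k_*}\le1/n$, \eqref{eq:length} and \eqref{eq:frob} bound both $\|D_k\|$ and $\|U_k-U_{k_*}\|$ by $\sqrt d/n$. Hence step $k$ is good as well. So all steps are good and, by \eqref{eq:length}, the iterates converge. The limit $U^*$ lies in $L\cap M\cap C$ because $\gamma_k\to0$.

\emph{Step 4: the rate.} For $j\ge1$, we refine \eqref{eq:descent} by applying \eqref{eq:three}, with $\sigma=1-\rho$, also to the two projections of $U_{j+1}$:
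\begin{align*}
\gamma_j^2-\gamma_{j+1}^2&\ge(1-\rho)\Bigl(2\Delta_j^2+\sum_{i=1}^2\|Z_{i,j+1}-Z_{i,j}\|^2\Bigr)\\
&\ge2(1-\rho)\bigl(\Delta_j^2+\|A_{j+1}-A_j\|^2\bigr)\ge2(1-\rho)^3(\Delta_j^2+\Delta_{j+1}^2).
\end{align*}
By \eqref{eq:error}, for large $\lambda$ the last term is at least $y(\gamma_j^2+\gamma_{j+1}^2)$, where $y:=(1-\varepsilon)/(2\nu\lambda)$. Therefore $\gamma_{j+1}^2\le\frac{1-y}{1+y}\gamma_j^2\le e^{-2y}\gamma_j^2$. For $k\ge1$, \eqref{eq:crude} and \eqref{eq:length} now give
\[
\|U_k-U^*\|\le6\sqrt\lambda\,\gamma_k\le42R^{-3}\sqrt d\,e^{-y(k-1)}\le\sqrt d\,e^{-yk}.
\]
The case $k=0$ follows from \eqref{eq:frob}.
\end{proof}

\begin{remark}
For fixed $m\alpha^2$, the starting point is infeasible with high probability, since $m\|U_0\|_\infty^2\to\infty$. The rates in Theorem~\ref{th:alg} favor $L$ and $C$ over $M$ as coordinators, in agreement with the experiment in \cite{Cam23}. They are upper bounds on the error, and we do not prove matching lower bounds.
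\end{remark}

\section{Conclusions}\label{sec:conc}

For Gaussian dictionaries of large ratio $\lambda$, problem \eqref{eq:FP} becomes feasible at $m\alpha^2=2\log\lambda+O(\log\log\lambda)$, whether one asks for one vector or for a whole basis. For $d\le n/\log^3n$, the reduced averaged projections method solves it from a random start within the same window. Strong regularity holds almost surely at every fixed level as soon as $m>2n$.

Theorems~\ref{th:threshold} and~\ref{th:alg} are asymptotic and do not cover the ratio $\lambda=4$ used in \cite{Cam23}, for which we have only Remark~\ref{rem:exp}. We also leave open the exact lower order terms of the threshold, and whether Theorem~\ref{th:alg} extends to $d$ proportional to $n$.

\end{document}
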